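# STREAMING QUANTUM LASSO: A DISTRIBUTION-FREE MEMORY ADVANTAGE VIA ADAPTIVE SIEVING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Lasso with $d$ features when classical examples arrive once and the learner keeps only $B$ qubits. Known quantum Lasso algorithms assume superposition access to stored data and do not charge for building it. We prove an advantage that needs no such access and no distributional assumption beyond bounded entries.

For fixed accuracy and mini-batches of any fixed size $k\ge1$, our algorithm predicts as well as the best Lasso vector after $\widetilde O((d/B)^{2/3}+d/B^{k+1})$ examples. Classical learners need $\widetilde\Omega(d/B)$. We show that quantum learners need $\widetilde\Omega((d/B)^{2/3})$, so the algorithm is optimal for $B\ge d^{1/(3k+1)}$. With batches of size $\log d/\log\log d$, polylogarithmically many qubits achieve what classically requires $d^{1/3-o(1)}$ bits.

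This predictor is a short program of clipped linear updates. A second algorithm returns a feasible sparse vector from single examples. It has optimal dependence on dimension, memory, and accuracy, even when the second-moment matrix has polynomially large norm. Both algorithms use a one-pass search whose cost is governed by a moment of the residual correlations.

## 1 INTRODUCTION

Let $\mathcal D$ be an unknown distribution on $[-1,1]^d\times[-1,1]$. The population Lasso problem (Tibshirani, 1996) is

$$f^\star:=\min_{\|\theta\|_1\le1}f(\langle\theta,\cdot\rangle),\qquad f(h):=\mathbb E_{\mathcal D}(h(x)-y)^2. \tag{1}$$

A predictor $h$ is *$\epsilon$-optimal* if $f(h)\le f^\star+\epsilon$. It is *feasible* if $h=\langle\theta,\cdot\rangle$ with $\|\theta\|_1\le1$. We count the independent examples needed by a one-pass learner with limited memory.

With unrestricted memory, $O(\epsilon^{-2}\log d)$ examples suffice. A classical learner with $B\ll d$ bits can inspect roughly $B$ features at a time, at an extra factor of $d/B$. Such a factor is known to be necessary in sparse estimation (Shamir, 2014; Steinhardt & Duchi, 2015).

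Quantum search reduces the number of entry queries for Lasso (Chen & de Wolf, 2023). Adaptive Quantum Frank–Wolfe (AQFW; Anonymous, 2026) attains the optimal high-dimensional bound $\widetilde\Theta(\sqrt d\,\epsilon^{-3/2})$. Its authors list the exclusion of data loading as a limitation. We ask what advantage remains when the data are never available in superposition.

There are two obstacles. First, quantum search must undo each test, and a streaming learner has already discarded the examples used in that test. Second, when features are correlated, almost all of them can be weakly related to the residual. A small memory cannot record and subtract these correlations one by one.

**Table 1:** One-pass sample bounds at fixed accuracy and fixed batch size $k$, up to logarithmic factors.

| Algorithm | Distributions | Output | Upper bound | Lower bound (Theorem 4.3) |
|---|---|---|---|---|
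| Classical scanning | all | feasible | $d/B$ | $d/B$ |
| **Theorem 4.1** | all | clipped program | $(d/B)^{2/3}+d/B^{k+1}$ | $(d/B)^{2/3}$ |
| **Theorem 4.2** | $\mathbb E xx^\top\preceq\Lambda I$, $\Lambda\ge2$ | feasible | $(d/B)^{2/3}+\Lambda/B$ | $(d/B)^{2/3}$ |

Our contributions are as follows.

1. *An advantage without distributional assumptions.* Theorem 4.1 needs no sparsity, conditioning, or noise model. With slowly growing batches, the saving in memory is exponential (Corollary 4.4).
2. *Optimal feasible Lasso.* Theorem 4.2 uses $\widetilde O(\epsilon^{-2}(d/B)^{2/3})$ single examples in high dimensions, for every $\Lambda\le\epsilon^2d^{2/3}B^{1/3}$.
3. *A matching lower bound.* Theorem 4.3 covers arbitrary quantum channels, arbitrary predictors, and mini-batches.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 states the algorithms and theorems. Section 5 proves convergence, and Section 6 implements the search. Appendix A proves the lower bounds.

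## 2 Related Work

**Quantum Lasso.** Chen & de Wolf (2023) and AQFW query a stored matrix coherently. We take two ideas from AQFW: the search budget should depend on the threshold, and progress can be measured by the weight captured from a fixed optimum. However, its searches revisit the same entries and cannot run on a stream.

**Learning with limited memory.** Shamir (2014) proves a $d/B$ tradeoff for finding a biased coordinate, in a model that includes mini-batches. Steinhardt & Duchi (2015) treat sparse regression. Our classical bound adapts Shamir's argument. However, that argument conditions on all past memory states, which is impossible for quantum memory.

**Quantum streaming.** Exponential space advantages are known for maximum directed cut (Kallaugher et al., 2024) and for specially constructed problems on random streams (Bouland et al., 2026; Voronova, 2026). The closest work is Zhao et al. (2026), who obtain exponential advantages for sparse, well-conditioned learning problems by synthesizing oracles from samples. However, their cost is quadratic in the number of oracle calls, which cancels a Grover speedup.

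**Techniques.** Our search uses small rotations interleaved with absorption (Kwiat et al., 1995), a smooth pointer that makes a measurement gentle (compare Aaronson & Rothblum, 2019), and a random rotation angle (compare Boyer et al., 1998). Clipped updates are standard in boosting (Trevisan et al., 2009). The lower bound uses the hidden-set instances of Chen & de Wolf and coordinatewise information accounting as in Jain et al. (2003).

## 3 Preliminaries: the streaming model and violations

**Streaming model.** A *$(B,k)$-learner* has $B$ qubits and receives $n$ independent examples in batches of size $k$. For each batch, it applies a channel that may depend on the batch and the time. It then loses access to that batch. A final measurement produces a predictor. A classical learner has $B$ bits instead. As in Shamir (2014), neither is charged for access to the current batch.

Our algorithms count all classical and quantum workspace. They read each entry once, classically. Within a batch, they first read the labels and the columns used by the current predictor, and then scan the other columns.

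**Conventions.** Assume $d\ge2$ and $\epsilon\le1/2$. For the upper bounds, assume $k\le\log_2d$. Let $C$ be a large absolute constant and set

$$L:=\lceil C_0k\log(d/\epsilon)\rceil,$$

where $C_0$ is sufficiently large relative to $C$. Tildes hide fixed powers of $L$. All operation counts below are at most $e^{L/100}$, so we call probabilities below $e^{-L/2}$ *negligible*.

**Atoms and violations.** The *atoms* are $\mathcal A:=\{0,\pm e_1,\dots,\pm e_d\}$, so $|\mathcal A|\le3d$. Write $x_a:=\langle a,x\rangle$. Fix a distribution $q^\star$ on $\mathcal A$ whose mean solves (1). For a predictor $h$ with values in $[-1,1]$, define the *correlation* and *violation* of an atom by

$$g_a:=\tfrac14\mathbb E[(y-h)x_a],\qquad v_a:=\tfrac14\mathbb E[(y-h)(x_a-h)]=g_a+v_0 .$$

Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

**Lemma 3.1 (Gap and descent).** *For $0\le\gamma\le1$,*

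$$f(h)-f^\star\le8\sum_aq^\star_av_a, \tag{2}$$

$$f((1-\gamma)h+\gamma x_a)\le f(h)-8\gamma v_a+4\gamma^2, \tag{3}$$

$$f(\operatorname{clip}(h+\gamma x_a))\le f(h)-8\gamma g_a+\gamma^2. \tag{4}$$

*If $\mathbb E xx^\top\preceq\Lambda I$, then $\sum_ag_a^2\le\Lambda/2$.*

*Proof.* Expand $f(h+u)=f(h)-2\mathbb E[(y-h)u]+\mathbb Eu^2$. Take $u=\sum_aq_a^\star x_a-h$, then $u=\gamma(x_a-h)$, then $u=\gamma x_a$. Clipping cannot increase the loss. Finally, Cauchy–Schwarz gives $\|\mathbb E[(y-h)x]\|_2^2\le\Lambda\,\mathbb E(y-h)^2\le4\Lambda$. □

**Proposition 3.2 (Standard tools).** *Information is measured in nats.*

1. *(Holevo, 1973.) If $X$ is classical and $O$ is the outcome of measuring a $B$-qubit register $\mathsf M$, then $I(X:O)\le I(X:\mathsf M)\le B\log2$.*
2. *(Gentle measurement; Winter, 1999.) If a projector $\Pi$ satisfies $\operatorname{tr}\rho\Pi\ge1-\eta$, then $\|\rho-\Pi\rho\Pi\|_1\le\sqrt{8\eta}$.*
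3. *(Choi, 1974.) A unital positive map $\Phi$ satisfies $\Phi(U)^{-1}\preceq\Phi(U^{-1})$ for $U\succ0$.*
4. *(Hoeffding's lemma and the variational formula for relative entropy.) Under $P$, let $\xi$ be a sum of at most $\tau$ independent centered variables, each confined to an interval of length $\Gamma$. Then $(\mathbb E_Q\xi)^2\le\tau\Gamma^2\,\mathrm{KL}(Q\|P)$ for every $Q$.*

## 4 Algorithm

### 4.1 Main Challenges and Algorithm Design

**Undoing a test with fresh data.** Give each atom a register that is either empty or holds a counter in a smooth superposition. To test the atom, add $\ell$ observations, compare with a threshold, and subtract $\ell$ new observations. The two sums do not cancel exactly. At constant threshold separation, smoothness limits the loss of amplitude to $\widetilde O(1/\ell)$. Thus $K$ tests can be performed coherently with $\widetilde O(K^2)$ observations.

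**Keeping most registers empty.** Between tests, a signal with mean $\omega_a$ rotates a little amplitude into register $a$. Good atoms accumulate amplitude over all $K$ cycles. Bad atoms are emptied in every cycle, so their occupation probability is about $\omega_a^2/K^2+1/K^3$. We store only occupied registers. The second term gives $B\approx d/K^3$, and hence the exponent $2/3$.

**Removing weak correlations.** The first term depends on the distribution. Multiplying $k$ observations gives $\omega_a=g_a^k$, so the obstacle is the moment $\sum_ag_a^{2k}$. If this moment is too large, many atoms share a moderate correlation. One of them can then be found cheaply and used to reduce the loss. We spend a budget proportional to $t^2$ at threshold $t$, which matches the resulting decrease in loss.

### 4.2 Algorithms

Both algorithms call $\mathrm{Sieve}(\lambda,r,\alpha,K)$, specified in Section 4.4. It looks for atoms whose test mean $\mu_a$ is at least $\lambda+r$. It uses a signal of strength $\alpha$, performs $K$ cycles, and has room for $M$ occupied registers. For the first algorithm, set

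$$\beta:=\frac{\epsilon}{16},\qquad \kappa:=1+\frac1L,\qquad \mathcal G:=\{\beta\kappa^{-i}:i\ge0\},\qquad D:=\Big(\frac dM\Big)^{2/3}+\frac d{M^{k+1}},$$

$$t_0:=\beta\max\{M^{-1/2},D^{-1/(2k+2)}\},\qquad n_0:=CL(2/\beta)^{2k+4}D .$$

> **Algorithm 1: Predict.** Use $\mu_a=g_a$ and $\omega_a=g_a^k$. Start with $h=0$.
>
> 1. Estimate $v_0$ within $\beta/4$. If the estimate is at least $3\beta/4$, set $h\leftarrow(1-\beta/2)h$ and repeat line 1.
> 2. For $t\in\mathcal G$ with $t\ge t_0/2$, in increasing order, call $\mathrm{Sieve}(t/\kappa,\ t-t/\kappa,\ t^k,\ \lceil t^2\sqrt{n_0}\rceil)$. As soon as an atom $a$ is returned, set $h\leftarrow\operatorname{clip}(h+tx_a)$ and go to line 1.
> 3. Output $h$, stored as its list of updates.

For the second algorithm, set $E:=(d/M)^{2/3}+\Lambda/(\epsilon^2M)$. A *step toward $a$* is the update $h\leftarrow(1-\gamma)h+\gamma x_a$.

> **Algorithm 2: FeasibleLasso.** Use $\mu_a=v_a$ and $\omega_a=g_a$. Start with $h=0$. Run a stage for each $\gamma=2^{-9},2^{-10},\dots$, ending with the first $\gamma\le\epsilon/256$. A stage starts with $S=\{0\}$ and loops until line 3 has run $L/\gamma$ times.
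>
> 1. Estimate $v_a$ within $\gamma/2$ for all $a\in S$. If some estimate is at least $3\gamma/2$, step toward that atom and repeat line 1.
> 2. For $0\le i<L$, call $\mathrm{Sieve}(4\gamma(1+i/L),\ 4\gamma/L,\ 2\gamma,\ \lceil\sqrt{C\gamma E}\rceil)$. If an atom is returned, step toward it and go to line 1.
> 3. Draw a power of two $r\in[8\gamma,1]$ such that $\mathbb P(r\le u)=u$ for every power of two $u\in[8\gamma,1]$. Add the output of $\mathrm{Sieve}(r,r,r,\lceil\sqrt{CE}\rceil)$ to $S$.

### 4.3 Main Theorems

**Theorem 4.1 (Arbitrary distributions).** *Let $1000L\le M\le d$. For every $\mathcal D$, Algorithm 1 returns an $\epsilon$-optimal predictor with probability at least $2/3$. It uses batches of size $k$, $\widetilde O(M/\epsilon^2)$ qubits, and*

$$(32/\epsilon)^{2k+4}\cdot\widetilde O\Big((d/M)^{2/3}+d/M^{k+1}\Big)\quad\text{examples}.$$

**Theorem 4.2 (Feasible output).** *Let $k=1$ and $L^C\epsilon^{-5/2}\le B\le d$. Suppose a bound $\Lambda\le d$ with $\mathbb E xx^\top\preceq\Lambda I$ is given. With probability at least $2/3$, Algorithm 2 returns a feasible $\epsilon$-optimal vector with $O(1/\epsilon)$ nonzero entries. It uses $B$ qubits and*

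$$\widetilde O\Big(\epsilon^{-2}(d/B)^{2/3}+\epsilon^{-4}\Lambda/B+\epsilon^{-3}\Big)\quad\text{examples}.$$

In both algorithms, the number of elementary operations per input entry is nearly linear in the memory size. Neither uses quantum random-access memory.

**Theorem 4.3 (Lower bounds).** *Let $\epsilon\le1/32$ and $d\ge C\max\{B,\epsilon^{-2}\}$. Suppose a $(B,k)$-learner returns an $\epsilon$-optimal predictor, feasible or not, with probability at least $2/3$ whenever $\mathbb E xx^\top\preceq2I$. Then*

$$n\ge e^{-O(\epsilon k)}\cdot\Omega\Big(\frac{(d/B)^{2/3}}{\epsilon^2\log d}\Big).$$

*For a classical learner, the same bound holds with $d/B$ in place of $(d/B)^{2/3}$.*

**Corollary 4.4 (Optimality and separation).** *Let $\epsilon\le1/32$.*

1. *For fixed $\epsilon,k$ and $d^{1/(3k+1)}\le B\le d/C$, the distribution-free sample complexity is $\widetilde\Theta((d/B)^{2/3})$ with quantum memory and $\widetilde\Theta(d/B)$ with classical memory.*
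2. *For fixed $\epsilon$ and $k=\lceil\log d/\log\log d\rceil$, $\operatorname{polylog}d$ qubits and $d^{2/3+o(1)}$ examples suffice for every distribution. A classical learner with this many examples needs $d^{1/3-o(1)}$ bits.*
3. *For $k=1$, feasible Lasso has quantum sample complexity $\widetilde\Theta(\epsilon^{-2}(d/B)^{2/3})$ whenever $L^C\epsilon^{-5/2}\le B\le\epsilon^{3/2}d/C$ and $2\le\Lambda\le\epsilon^2d^{2/3}B^{1/3}$.*

*Proof.* In parts 1 and 3, the first term of the relevant upper bound dominates. For the classical upper bound, estimate the violations $\widetilde\Omega(B)$ at a time and apply (2) and (3). Only $O(\epsilon^{-2})$ steps are needed. In part 2, take $M=1000L$. Then $M^k\ge d$, and every factor $e^{O(k)}$ is $d^{o(1)}$. □

### 4.4 The Sieve interface

Suppose each batch determines numbers $Z_a,W_a\in[-1,1]$ with means $\mu_a,\omega_a$. They may be arbitrarily dependent across atoms. The random variables defining $g_a$ and $v_a$ provide such numbers. Multiplying the first of these over the $k$ examples of a batch gives mean $g_a^k$.

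Fix $\lambda\ge0$, $0<r\le1$, $\alpha>0$, and an integer $K\ge r/\alpha$. Call $a$ *low* if $\mu_a\le\lambda$ and *high* if $\mu_a\ge\lambda+r$. The *load* of the call is $\sum_ap_a$, where

$$p_a:=\min\Big\{1,\ \frac{80(\omega_a^2+r^2/K)}{K^2\alpha^2}\Big\}\ \text{ if $a$ is low},\qquad p_a:=1\ \text{ otherwise}. \tag{5}$$

**Proposition 4.5 (Sieve interface).** *Let $M\ge1000L$. A call uses $\widetilde O(K^2/r^2)$ batches, $\widetilde O(M)$ qubits, and $\widetilde O(M)$ operations per entry. Except with negligible probability, it returns at most $M$ atoms, none of them low. If $|\omega_a|\ge\alpha$ for all high atoms, the following also hold except with negligible probability.*

1. *If the load is at most $M/8$, every high atom is returned.*
2. *If there are $N\ge1$ high atoms and the load is at most $NM/80$, at least one atom is returned.*

## 5 Convergence

**Analysis conditions.** Each classical estimate uses enough fresh examples to have negligible error probability. We analyze the run in which any erroneous estimate or Sieve output is replaced by a correct one. By a union bound, this run agrees with the real run with probability at least $0.99$. The real run stops if it exceeds its resource budget.

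### 5.1 Arbitrary distributions

**Lemma 5.1 (Some threshold succeeds).** *In Algorithm 1, the call at threshold $t$ has $K\ge r/\alpha$ and uses $\widetilde O(t^2n_0)$ batches. If $\max_ag_a\ge\beta$, some call in line 2 returns an atom.*

*Proof.* **Cost.** For $t\ge t_0/2$,

$$t^{k+1}\sqrt{n_0}\ge(\beta/2)^{k+1}D^{-1/2}\sqrt{n_0}\ge1. \tag{6}$$

Hence $K\alpha\ge t\ge r$ and $K\le2t^2\sqrt{n_0}$. Since $r=t/(L+1)$, the cost follows.

**Choice of threshold.** Let $N(u):=|\{a:g_a\ge u\}|$. Choose $t\in\mathcal G$ maximizing

$$\Psi(u):=N(u)\,u^{2k+4}\min\{1,u/t_0\}^{\log_2(3d)}.$$

Since $t_0\le\beta$, we have $\Psi(\beta)\ge\beta^{2k+4}$, while $\Psi(u)<\beta^{2k+4}$ for $u<t_0/2$. So the algorithm tries $t$, unless an earlier call succeeds. Put $N:=N(t)$. Maximality and $2k+4+\log_2(3d)\le L$ give

$$Nt^{2k+4}\ge\beta^{2k+4},\qquad N(t/\kappa)\le eN,\qquad N(u)u^{2k+4}\le Nt^{2k+4}\quad(u\in\mathcal G,\ u\ge t_0). \tag{7}$$

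**Load.** High atoms have $\omega_a\ge t^k=\alpha$. Since $g_{-a}=-g_a$, atoms with $|g_a|>t/\kappa$ contribute at most $2eN\le6N$ to the load. Every other atom satisfies either $|g_a|<\kappa t_0$, or $u\le|g_a|<\kappa u$ for a grid point $u\ge t_0$. We have $\kappa^{2k}\le e$, and $\sum_{u\ge t_0}u^{-4}\le(L+1)t_0^{-4}$ over the grid. Therefore

$$\sum_{|g_a|\le t/\kappa}g_a^{2k}\le3ed\,t_0^{2k}+2e(L+1)Nt^{2k+4}t_0^{-4}.$$

Also $K^2\alpha^2\ge n_0t^{2k+4}$ and $r^2/K\le n_0^{-1/2}$. Substituting in (5) and using (7),

$$\frac{\text{load}}N\le6+O\Big(\frac{d\,t_0^{2k}}{n_0\beta^{2k+4}}+\frac L{n_0t_0^4}+\frac d{n_0^{3/2}\beta^{2k+4}}\Big). \tag{8}$$

The definitions and $D\ge1$ imply

$$t_0^{2k}\le M^{-k}+D^{-1/2},\qquad t_0^{-4}\le\beta^{-4}D,\qquad \frac d{M^kD}\le M,\qquad\frac d{D^{3/2}}\le M.$$

Thus (8) is at most $6+O(M/C)\le M/80$. Proposition 4.5(2) applies. □

**Proof of Theorem 4.1.** Initially $f(h)\le1$. An update in line 1 has $v_0\ge\beta/2$, so it lowers the loss by at least $\beta^2$, by (3). Such iterations use $\widetilde O(\beta^{-4})$ batches in total.

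An update at threshold $t$ has $g_a>t/\kappa\ge t/2$, so it lowers the loss by at least $3t^2$, by (4). The calls at all thresholds up to $t$ cost $\widetilde O(t^2n_0)$ together. This also covers the preceding estimate of $v_0$, since (6) gives $t^2n_0\ge t^{-2}\ge\beta^{-2}$.

The loss decreases sum to at most one. The total cost, including the last unsuccessful iteration, is therefore $\widetilde O(n_0)$. There are $O(t_0^{-2})=O(M/\epsilon^2)$ updates, which gives the memory bound.

At termination, $v_0<\beta$, and Lemma 5.1 gives $\max_ag_a<\beta$. By (2), $f(h)-f^\star\le16\beta=\epsilon$. □

### 5.2 Feasible output

Take $M=B/L^{O(1)}$ so that the sieve uses at most half the memory. In every stage, $\gamma>\epsilon/512$. Put $N_0:=\gamma^{-3/2}$. The hypothesis on $B$ ensures $M\ge\max\{16N_0,1000L\}$.

**Lemma 5.2 (Few violators remain).** *Whenever Algorithm 2 reaches line 3, fewer than $N_0$ atoms have $v_a\ge8\gamma$. The call in line 3 returns every atom with $v_a\ge2r$.*

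*Proof.* After line 1, every $a\in S$ has $v_a<2\gamma$. In particular, $v_0<2\gamma$. So in lines 2 and 3, every high atom has $\omega_a=v_a-v_0\ge\alpha$.

Let $N(u):=|\{a:v_a\ge u\}|$ and $\lambda_i:=4\gamma(1+i/L)$. Suppose $N(8\gamma)\ge N_0$. Since $2^L>3d$, some $i<L$ has $N(\lambda_i)\le2N$, where $N:=N(\lambda_{i+1})\ge N_0$. By Lemma 3.1, the load of call $i$ in line 2 is at most

$$2N+\frac{10\Lambda}{K^2\gamma^2}+\frac{240d}{K^3}\le2N+O\Big(\frac{MN_0}C\Big)\le\frac{NM}{80},$$

where we used $K^2\ge C\gamma E$. That call returns an atom, so line 3 is not reached.

In line 3, fewer than $N_0$ atoms are therefore non-low. Since $K^2\ge CE$, the load is at most

$$N_0+\frac{40\Lambda}{K^2r^2}+\frac{240d}{K^3}\le\frac M{16}+O\Big(\frac MC\Big)\le\frac M8.$$

Apply Proposition 4.5(1). □

**Proof of Theorem 4.2.** We show that a stage reduces the gap $f(h)-f^\star$ from at most $512\gamma$ to at most $256\gamma$. The first stage starts with gap at most one. Every step has $v_a\ge\gamma$ and gains at least $4\gamma^2$, by (3). So the gap never increases, and a stage has at most $128/\gamma$ steps.

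**Accuracy.** Call an execution of line 3 *bad* if the gap exceeds $256\gamma$. In that case, (2) gives

$$\sum_{a:\,v_a\ge16\gamma}q_a^\star v_a\ge16\gamma .$$

Each atom in this sum lies outside $S$. By Lemma 5.2, it enters $S$ with probability at least $\mathbb P(2r\le v_a)\ge v_a/4$. A bad execution therefore increases $q^\star(S)$ by at least $4\gamma$ in conditional expectation.

Since $q^\star(S)\le1$, the expected number of further bad executions is at most $1/(4\gamma)$ from any history. By Markov's inequality, the next $1/\gamma$ executions are all bad with probability at most $1/4$. So all $L/\gamma$ executions are bad with probability at most $4^{-L}$.

**Resources.** A stage passes through lines 1 and 2 a total of $\widetilde O(1/\gamma)$ times. Each pass costs $\widetilde O((1+\gamma E)/\gamma^2)$ examples. Since $\mathbb E r^{-2}=O(1/\gamma)$, line 3 costs $\widetilde O(E/\gamma^2)$ per stage in expectation. Summing over stages gives $\widetilde O(E/\epsilon^2+\epsilon^{-3})$. Stopping at twenty times this bound adds at most $1/20$ to the failure probability.

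Finally, $|S|\le1+N_0L/\gamma=\widetilde O(\epsilon^{-5/2})$. The output is a convex combination of $O(1/\epsilon)$ atoms. □

## 6 Implementing the sieve and composing the guarantees

### 6.1 One register per atom

Round each $Z_a$ and $W_a$ randomly to $\pm1$, preserving its mean. Set

$$\ell:=\lceil2^{14}KL/r^2\rceil,\qquad b:=\lfloor r\ell/4\rfloor\ge r\ell/8.$$

A register has an empty state $|\varnothing\rangle$ and counter states $|p\rangle$ for integers $|p|\le3\ell$. The shift $T$ fixes $|\varnothing\rangle$ and increments the counter cyclically. No counter below wraps around. Define the unit vector

$$|w\rangle\propto\sum_{|p|<b}(b-|p|)\,|p\rangle.$$

Since $\sum_{|p|<b}(b-|p|)^2\ge2b^3/3$, we have $\|Tw-w\|^2\le3/b^2$. Hence, for every integer $\Delta$,

$$\langle w|T^\Delta|w\rangle=1-\tfrac12\|T^\Delta w-w\|^2\ge1-\frac{3\Delta^2}{2b^2}. \tag{9}$$

> **Algorithm 3: One trial.** Start with all registers empty. Draw $\phi$ uniformly from $[0,2\pi/(K\ell\alpha)]$. Repeat the following cycle $K$ times, acting on every register $a$.
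>
> 1. For $\ell$ batches, rotate the plane spanned by $|\varnothing\rangle,|w\rangle$ through angle $\phi W_a$.
> 2. For $\ell$ batches, apply $T^{Z_a}$.
> 3. Measure the projector onto counters $p\le(\lambda+r/2)\ell$. On that outcome, reset the register to $|\varnothing\rangle$.
> 4. For $\ell$ batches, apply $T^{-Z_a}$.
> 5. Measure the projector onto the plane of line 1. On the complementary outcome, reset the register.
>
> Finally, measure which registers are occupied and report their atoms.

Call the rounded data *regular* if two conditions hold for every atom. Every partial sum within line 1, 2, or 4 is within $\sqrt{2\ell L}$ of its mean. The sum of all $K\ell$ values $W_a$ is within $\sqrt{2K\ell L}$ of its mean. By Hoeffding's inequality and a union bound, irregular data have negligible probability.

**Lemma 6.1 (Behavior of a register).** *Fix regular data.*

1. *For every $\phi$ and at every time, register $a$ is occupied with probability at most $p_a$.*
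2. *A high atom with $|\omega_a|\ge\alpha$ is reported with probability at least $1/10$.*

*Proof.* We have $\sqrt{2\ell L}\le r\ell/4$ and $b\le r\ell/4$. After line 2, the counter of a low atom is therefore supported below $(\lambda+r/2)\ell$. The counter of a high atom is supported above it.

**Proof of 1.** A low register is empty after line 3, whichever outcome occurs. So it starts every cycle empty. Only line 1 can increase its occupation probability, which is at most

$$\phi^2\big(\ell|\omega_a|+\sqrt{2\ell L}\big)^2\le\frac{8\pi^2(\omega_a^2+2L/\ell)}{K^2\alpha^2}.$$

This gives (5), because $2L/\ell\le r^2/K$.

**Proof of 2.** Follow the unnormalized branch with no reset. Line 3 acts on it as the identity. Lines 2 and 4 together apply $T^\Delta$ with $|\Delta|\le2\sqrt{2\ell L}$, since their means cancel. Thus lines 2–5 act on the plane as $\operatorname{diag}(1,c)$. By (9),

$$0\le1-c\le\frac{768L}{r^2\ell}\le\frac1{20K}.$$

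Telescoping over the cycles, the final branch is within $1/20$ of $\cos\Phi\,|\varnothing\rangle+\sin\Phi\,|w\rangle$, where $\Phi=\phi\sum W_a$.

The condition $K\alpha\ge r$ gives $K\ell\alpha^2\ge8L$, so $|\sum W_a|\ge K\ell\alpha/2$. Hence $|\Phi|$ is uniform on $[0,X]$ for some $X\ge\pi$. It follows that $|\sin\Phi|\ge1/2$ with probability at least $1/2$. The reporting probability is at least $\frac12(\frac12-\frac1{20})^2>\frac1{10}$. □

### 6.2 Storing only occupied registers

**Lemma 6.2 (Compression).** *A trial can be implemented with $\widetilde O(M)$ qubits and $\widetilde O(M)$ operations per register update. If the load is at most $M/8$, its output law changes negligibly.*

*Proof.* Encode a basis state by the sorted list of its occupied pairs $(a,p)$, padded to length $M$. Before each update, measure whether the list is full. If so, end the trial and report nothing.

Otherwise, move the contents of register $a$ into a work register, update it, and move it back. The extraction map is injective, and both it and its inverse have circuits of size $\widetilde O(M)$. Computing the map and then erasing the input with its inverse leaves no garbage (Bennett, 1973). Each local operation uses $\operatorname{poly}(L)$ gates. In particular, $|w\rangle$ is prepared bit by bit, since the partial sums of its squared amplitudes have closed forms.

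Now fix regular data and $\phi$. In the uncompressed trial, each register undergoes its own channel, so the joint state is a product. The number of occupied registers is then a sum of independent indicators. By Lemma 6.1, its mean is at most $M/8$, so it reaches $M$ with probability at most $(e/8)^M\le2^{-M}$.

By Proposition 3.2(2), one capacity check changes the uncompressed state by $O(2^{-M/2})$ in trace norm. Channels do not increase trace distance, so these errors add over the checks. Their sum is negligible. □

### 6.3 Subsampling and failure probabilities

**Proof of Proposition 4.5.** For each integer $0\le i\le\log_2|\mathcal A|$, run $40L$ trials. Restrict each trial to a fresh pairwise independent subset of atoms with inclusion probability $2^{-i}$. Such a subset has an $O(L)$-bit description.

After each trial, estimate $\mu_a$ within $r/4$ for the reported atoms, using $O(L/r^2)$ fresh batches. Keep those whose estimate is at least $\lambda+r/2$, up to $M$ distinct atoms in total. Whatever the load, this test rejects low atoms and accepts high ones, except with negligible probability. The total cost is $\widetilde O(K\ell)=\widetilde O(K^2/r^2)$.

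For part 1, use the trials with $i=0$. By Lemmas 6.1 and 6.2, each high atom is missed with negligible probability. At most $M/8$ atoms are non-low, so the output limit is not reached.

For part 2, choose $i$ with $1\le2^{-i}N<2$. The second-moment inequality shows that the subset contains a high atom with probability at least $1/2$. Its expected load is at most $M/40$, so its load exceeds $M/8$ with probability at most $1/5$. Each trial therefore succeeds with probability at least $0.029$. All $40L$ trials fail with probability at most $e^{-L}$. □

**Finite precision.** Use randomized rounding for the classical estimates as well. Data then affect the run only through rounding probabilities. Predictor updates are 1-Lipschitz, so their arithmetic errors add. Keeping all numbers and gates to $O(L)$ bits changes the law of the run negligibly.

## 7 Conclusion, Limitation, and Discussion

**Conclusion:** Quantum memory reduces the number of examples needed for Lasso prediction, even when every entry is read once and the distribution is arbitrary. The optimal exponent of $d/B$ falls from $1$ to $2/3$ in the ranges of Corollary 4.4.

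**Limitation:** We have not proved that the terms $d/B^{k+1}$ and $\Lambda/B$ are necessary. The distribution-free predictor need not be feasible, and its dependence on $\epsilon$ is not optimized. Its exponential memory advantage uses growing batches; with single examples, we obtain an exponential advantage only under a second-moment bound. The separation concerns memory and examples, and does not give a speedup over a classical machine with unrestricted memory.

**Discussion:** The features may be any $d$ bounded functions of an example. Theorem 4.1 therefore applies to agnostic squared-loss learning of every finite class and its convex hull. The main remaining question is whether polylogarithmic quantum memory gives a polynomial advantage for all distributions when $k=1$.

## A Proofs of the lower bounds

### A.1 Testing one column with little information

Let $P_0,P_1$ be laws on a finite set, with likelihood ratio $R=P_1/P_0\in[1/\Gamma,\Gamma]$. A tester receives independent draws $z_1,\dots,z_m$ from one of them. It starts with a one-dimensional memory and applies a channel $\Phi_{t,z_t}$ at time $t$.

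Let $\rho_t$ be its memory state given $z_{\le t}$. Let $\pi_i$ be its acceptance probability under $P_i$. Set $\delta_t:=I(z_{\le t}:\mathsf M_t)$, computed under $P_0$.

**Lemma A.1 (Quantum tester).** *Divide time into consecutive windows of length at most $\tau$, with set of endpoints $\mathcal T$. Then*

$$\frac{\pi_1}2-\pi_0\le2\Gamma^3\tau\sum_{t<m}\delta_t+2\Gamma\sum_{t\in\mathcal T}\sqrt{\tau\delta_t}.$$

*Proof.* **Step 1: a backward potential.** Let $\Pi$ be the accepting measurement operator and set $U_m:=I+\Pi$. Given $I\preceq U_t\preceq2I$, define

$$A_z:=\Phi_{t,z}^\dagger(U_t),\qquad J_t:=\mathbb E_1A_z-\mathbb E_0A_z,\qquad U_{t-1}:=\mathbb E_1A_z-\frac{J_t^2}{2\Gamma}.$$

Here $I\preceq A_z\preceq2I$, so $\|J_t\|\le1$. Let $H:=(\mathbb E_1A_z^{-1})^{-1}\succeq I$. Expanding the product gives

$$\mathbb E_1A_z-H=\mathbb E_1\big[(A_z-H)A_z^{-1}(A_z-H)\big]\succeq\tfrac12\mathbb E_1(A_z-H)^2.$$

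Also $J_t=\mathbb E_1[(1-1/R)(A_z-H)]$, and $\mathbb E_1(1-1/R)^2=\mathbb E_0[1/R]-1\le\Gamma$. Applying Cauchy–Schwarz to each vector gives $J_t^2\preceq\Gamma\,\mathbb E_1(A_z-H)^2$. Consequently,

$$I\preceq H\preceq U_{t-1}\preceq2I.$$

By Proposition 3.2(3), $U_{t-1}^{-1}\preceq H^{-1}\preceq\mathbb E_1\Phi_{t,z}^\dagger(U_t^{-1})$. Iterate this and use $U_m^{-1}\preceq I-\Pi/2$. The scalar $U_0$ then satisfies

$$U_0\ge(1-\pi_1/2)^{-1}\ge1+\pi_1/2. \tag{10}$$

**Step 2: an information inequality.** From now on, $\mathbb E$ refers to $P_0$. Within a window, let $\xi_t$ be the sum of $R(z_i)-1$ over its steps up to $t$. For every fixed Hermitian operator $Y$,

$$\big|\mathbb E[\xi_t\operatorname{tr}\rho_tY]\big|\le\Gamma\sqrt{\tau\delta_t\,\mathbb E\operatorname{tr}\rho_tY^2}. \tag{11}$$

To see this, measure $Y$ and call the outcome $O$. The left side is $|\mathbb E[O\,\mathbb E(\xi_t\mid O)]|$. Parts 4 and 1 of Proposition 3.2 give $\mathbb E[\mathbb E(\xi_t\mid O)^2]\le\tau\Gamma^2\delta_t$. Cauchy–Schwarz proves (11).

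**Step 3: change within a window.** Put $u_t:=\operatorname{tr}\rho_tU_t$, and take $\xi_{t-1}=0$ at the first step of a window. Since $1+\xi_t=\xi_{t-1}+R(z_t)$,

$$\mathbb E[(1+\xi_t)u_t\mid z_{<t}]=\operatorname{tr}\rho_{t-1}\big[(1+\xi_{t-1})\mathbb E_1A_z-\xi_{t-1}J_t\big].$$

Let $q:=\mathbb E\operatorname{tr}\rho_{t-1}J_t^2$ and $Y:=J_t^2/(2\Gamma)-J_t$, so $Y^2\preceq4J_t^2$. By the definition of $U_{t-1}$ and (11),

$$\begin{aligned}
\mathbb E[(1+\xi_t)u_t]-\mathbb E[(1+\xi_{t-1})u_{t-1}]
&=\frac q{2\Gamma}+\mathbb E[\xi_{t-1}\operatorname{tr}\rho_{t-1}Y]\\
&\ge\frac q{2\Gamma}-2\Gamma\sqrt{\tau\delta_{t-1}q}\ \ge\ -2\Gamma^3\tau\delta_{t-1}.
\end{aligned}$$

**Step 4: summation.** At the end of a window, (11) gives $|\mathbb E\xi_tu_t|\le2\Gamma\sqrt{\tau\delta_t}$. Summing over all steps and windows,

$$1+\pi_0=\mathbb Eu_m\ge U_0-2\Gamma^3\tau\sum_{t<m}\delta_t-2\Gamma\sum_{t\in\mathcal T}\sqrt{\tau\delta_t}.$$

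Combine this with (10). □

**Lemma A.2 (Classical tester, after Shamir, 2014).** *For classical memory, let $\delta'_t:=I(z_t:\mathsf M_t\mid\mathsf M_{<t})$ under $P_0$. Then $(\pi_1-\pi_0)^2\le\Gamma^3\sum_t\delta_t'$.*

*Proof.* Given $\mathsf M_{<t}$, the likelihood ratio of $\mathsf M_t$ is $X_t:=\mathbb E_0[R(z_t)\mid\mathsf M_{\le t}]\ge1/\Gamma$. It has mean one. Use $-\log x\le1-x+(1-x)^2/x$ and Proposition 3.2(4). The relative entropy between the two memory histories is

$$\sum_t\mathbb E_0[-\log X_t]\le\Gamma\sum_t\mathbb E_0(X_t-1)^2\le\Gamma^3\sum_t\delta'_t.$$

Apply Pinsker's inequality. □

### A.2 Every good predictor reveals the hidden set

Set $s:=\lfloor1/(4\epsilon)\rfloor$ and $\eta:=1/s$. Then $4\epsilon\le\eta\le\min\{8\epsilon,1/8\}$. For $S\subseteq[d]$, define $\mathcal D_S$ as follows. Draw a uniform sign $y$ and independent signs $z_j$ with means $\eta\mathbf 1[j\in S]$. Output $(x,y)$ with $x=yz$.

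If $|S|=s$, then $\mathbb E xx^\top\preceq I+\eta^2\mathbf 1_S\mathbf 1_S^\top\preceq2I$. The feasible vector $\eta\mathbf 1_S$ shows that $f^\star\le1-\eta+\eta^2$.

Clip the learner's predictor $h$ to $[-1,1]$. Let $\widehat h$ and $\|h\|$ denote its Fourier transform and $L^2$ norm under the uniform law on $\{\pm1\}^d$. Define

$$\widehat S:=\{j:\widehat h(\{j\})\ge\eta/8\}.$$

Parseval's identity gives $|\widehat S|\le64s^2$.

**Lemma A.3.** *If $|S|=s$ and $h$ is $\epsilon$-optimal for $\mathcal D_S$, then $|\widehat S\cap S|\ge s/8$.*

*Proof.* The density of $(x,y)$ relative to the uniform law is $\prod_{j\in S}(1+\eta yx_j)$. By the arithmetic–geometric mean inequality, the density of $x$ is at least $(1-\eta^2)^{s/2}\ge3/4$. Write $\theta_j:=\widehat h(\{j\})$. Since $\sum_{i\ge3}\binom si\eta^{2i}\le\eta^3$,

$$\mathbb E[yh]=\sum_{V\subseteq S,\ |V|\text{ odd}}\eta^{|V|}\widehat h(V)\le\eta\sum_{j\in S}\theta_j+\eta^{3/2}\|h\|.$$

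Use $\|h\|^2\ge\sum_{j\in S}\theta_j^2$ and $\frac14\|h\|^2-2\eta^{3/2}\|h\|\ge-4\eta^3$ to obtain

$$f(h)\ge1-\sum_{j\in S}\big(2\eta\theta_j-\tfrac12\theta_j^2\big)-4\eta^3.$$

For an $\epsilon$-optimal $h$, the sum is at least $\eta-\eta^2-\eta/4-4\eta^3\ge\eta/2$. Every summand is at most $2\eta^2$, and those with $j\notin\widehat S$ are at most $\eta^2/4$. Hence $2\eta^2|\widehat S\cap S|\ge\eta/4$. □

### A.3 Proof of Theorem 4.3

**A testing problem.** Draw a uniform set $S'$ of size $s-1$ and a uniform $j\notin S'$. Accept when $j\in\widehat S$. Under $\mathcal D_{S'\cup\{j\}}$, Lemma A.3 gives average acceptance probability at least $\frac23\cdot\frac18=\frac1{12}$. Under $\mathcal D_{S'}$, the average is at most $64s^2/(d-s+1)\le1/100$.

**Blocks.** Let $\ell_0:=c/(\eta^2\log d)$ for a small constant $c>0$. We group the stream into $m$ blocks of $\ell\ge\ell_0/2$ examples, padding the last block if necessary. Let $P_0,P_1$ be the unbiased and biased laws of column $j$ of $z$ within a block. We may assume $m\le d$, since otherwise the bounds on $m$ below hold already.

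If $k\ge\ell_0$, each block is one batch. Take $\Gamma=(1-\eta)^{-k}=e^{O(\epsilon k)}$.

If $k<\ell_0$, each block has $\lfloor\ell_0/k\rfloor$ batches. For small $c$, Hoeffding's inequality gives $|\log R|\le1/2$ except with probability $d^{-2}$ under either law. Replace $R$ by one on the exceptional set and renormalize. The modified $P_1$ has $\Gamma=2$. Acceptance probabilities change by $O(m/d^2)=O(1/d)$.

In both cases, $\pi_1/2-\pi_0\ge0.02$ on average over $(S',j)$.

**Information.** Fix $S'$ and $j$. Averaging each block's channel over the labels and all other columns gives a tester of the form in Appendix A.1. Under $\mathcal D_{S'}$, the columns of $z$ are independent. The chain rule and nonnegativity of conditional mutual information therefore give

$$\sum_{j\notin S'}I(\text{column }j:\mathsf M_t)\le I(\text{all columns}:\mathsf M_t)\le B\log2.$$

So for each $t$, the average of $\delta_t$ is at most $\delta:=2B/d$. For classical memory, the same argument applied to block $t$, conditional on $\mathsf M_{<t}$, bounds the average of $\delta'_t$ by $\delta$.

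**Conclusion.** Apply Lemma A.1 with $\tau=\lceil\delta^{-1/3}\rceil$ and $\lceil m/\tau\rceil$ windows. Averaging and using Jensen's inequality,

$$0.02\le O\big(\Gamma^3m\delta^{2/3}+\Gamma\delta^{1/3}\big).$$

If the first term is bounded below by a constant, then $m=\Omega(\Gamma^{-3}\delta^{-2/3})$. If the second is, the same bound follows from $m\ge1$. For classical memory, Lemma A.2 gives $m=\Omega(\Gamma^{-3}\delta^{-1})$.

When blocks are batches, $n=\ell m$. Otherwise $\Gamma=2$, and $d\ge CB$ forces $m\ge2$, so $n\ge\ell m/2$. Substituting $\ell=\Omega(1/(\epsilon^2\log d))$ proves both bounds. □
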